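\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\Ai}{{\rm Ai}}
\newcommand{\F}{{\cal F}_2}
\newcommand{\J}{{\cal J}}
\newcommand{\K}{{\bf K}}
\newcommand{\DOS}{\rho_{\rm DOS}}
\newcommand{\GAP}{p_{\rm GAP}}

\title{Near-extreme eigenvalues and the first gap of GUE matrices:\\ a short proof of the Perret--Schehr formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $N\times N$ matrices of the Gaussian Unitary Ensemble (GUE) we consider the density of states seen from the largest eigenvalue and the density of the first gap. Perret and Schehr found their large $N$ limits by a formal double scaling analysis. We give a short proof of their results: the locally uniform convergence of the first density inside the bulk and of both densities at the edge, the Lax pair behind the edge limits, and the expansions of these limits at small and large argument. The inputs are classical facts about Hermite functions, linear differential equations and the Tracy--Widom law, including its left tail. No truncated orthogonal polynomials and no further Riemann--Hilbert analysis are needed. We also show that the quartic coefficient at small argument is one ninth of the mean of the Tracy--Widom law.
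\end{abstract}

\section{Introduction and summary of main results}

The law of the maximum of a random sample does not tell whether this maximum is isolated. Two observables which do are the gap to the second maximum and the density of states (DOS) measured from the maximum \cite{SM07}. For strongly correlated variables they can seldom be computed. The eigenvalues of GUE matrices, whose maximum follows the Tracy--Widom (TW) law \cite{TW94}, are an exception. The first gap at the edge was expressed through an isomonodromic system by Witte, Bornemann and Forrester \cite{WBF13} (see also \cite{Nis21}). Perret and Schehr \cite{PS14} then found that one function describes both the gap and the DOS. Our aim is to prove their results by simple means.

Let $\lambda_1>\dots>\lambda_N$ have a joint density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2e^{-\sum_i\lambda_i^2}$. For $r>0$, let $\GAP(r,N)$ be the density of $\lambda_1-\lambda_2$, and let
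\[
\DOS(r,N)=\frac1{N-1}\sum_{i=2}^N\langle\delta(\lambda_1-\lambda_i-r)\rangle .
\]
Primes will denote derivatives in $x$, and dots derivatives in $r$. Let $q>0$ be the Hastings--McLeod solution of $q''=2q^3+xq$, with $q\sim\Ai$ at $+\infty$. The TW distribution function $\F$ is given by
\begin{equation}\label{TW}
\frac{\F'}{\F}=R,\qquad \F(+\infty)=1,\qquad R(x)=\int_x^\infty q^2(u)\,du=q'^2-xq^2-q^4 .
\end{equation}
Let $f(r,x)$ be the solution of the Schr\"odinger problem
\begin{equation}\label{schrod}
f''=(V-r)f,\qquad V=x+2q^2,\qquad f(r,x)\sim\Ai(x-r)\quad(x\to+\infty),
\end{equation}
and set
\begin{equation}\label{defD}
h(r,x)=\int_x^\infty q(u)f(r,u)\,du,\qquad g=-\frac{rh}{q},\qquad
D(r)=\int_{-\infty}^\infty\big(f^2-h^2\big)\,\F\,dx .
\end{equation}
In the notation of Ref.~\cite{PS14}, $(\tilde f,\tilde g)=2^{-1/6}\sqrt\pi\,(f,g)$, $\tilde\rho_{\rm edge}(r)=D(r)$ and $\tilde p_{\rm typ}(r)=D(-r)$. We prove the following four statements.

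\medskip\noindent{\bf (I) Bulk.} As $N\to\infty$, locally uniformly in $0<r<2\sqrt2$,
\begin{equation}\label{bulk}
\sqrt N\,\DOS(\sqrt N r,N)\to\frac1\pi\sqrt{r(2\sqrt2-r)} .
\end{equation}

\noindent{\bf (II) Edge.} The function $D$ is entire. With $\sigma=2^{-1/2}N^{-1/6}$, as $N\to\infty$ and uniformly for bounded $r>0$,
\begin{equation}\label{edge}
N\sigma\,\DOS(\sigma r,N)\to D(r),\qquad \sigma\,\GAP(\sigma r,N)\to D(-r).
\end{equation}

\noindent{\bf (III) Lax pair.} With $\alpha=q'/q$ and $r\ne0$, the vector $(f,g)$ solves the Painlev\'e XXXIV Lax system
\begin{equation}\label{lax}
\partial_r\begin{pmatrix}f\\ g\end{pmatrix}=\begin{pmatrix}-\alpha&1+q^2/r\\ -r-R/q^2&\alpha\end{pmatrix}\begin{pmatrix}f\\ g\end{pmatrix},\qquad
\partial_x\begin{pmatrix}f\\ g\end{pmatrix}=\begin{pmatrix}\alpha&-1\\ r&-\alpha\end{pmatrix}\begin{pmatrix}f\\ g\end{pmatrix}.
\end{equation}
For fixed $x$ and $r\to+\infty$, with $\theta=\frac23r^{3/2}-x\sqrt r+\frac\pi4$,
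\begin{gather}
\sqrt\pi f(r,x)=r^{-1/4}\sin\theta+O(r^{-3/4}),\qquad \sqrt\pi g(r,x)=r^{1/4}\cos\theta+O(r^{-1/4}),\label{osc}\\
r^{1/4}f(-r,x),\ \ r^{-1/4}g(-r,x)\ =\ \frac{1}{2\sqrt\pi}\,e^{-\frac23r^{3/2}-x\sqrt r}\big(1+O(r^{-1/2})\big).\label{dec}
\end{gather}

\noindent{\bf (IV) Asymptotic behaviors of the limits.} One has
\begin{align}
D(\pm r)&=\tfrac12r^2+a_4r^4+O(r^6), && r\to0,\label{small}\\
D(r)&=\frac{\sqrt r}{\pi}+O(r^{-1/2}), && r\to+\infty,\label{largeDOS}\\
D(-r)&=A\,r^{-\frac{21}{32}}\,e^{-\frac43r^{3/2}+\frac{8\sqrt2}3r^{3/4}}\Big(1-\frac{1405\sqrt2}{1536}\,r^{-3/4}+O(r^{-3/2})\Big), && r\to+\infty,\label{largegap}
\end{align}
where $A=2^{-91/48}e^{\zeta'(-1)}/\sqrt\pi$ and $a_4$ is the integral (\ref{a4}) below.

\medskip
In addition, we evaluate this integral in the Appendix:
\begin{equation}\label{a4mu}
a_4=\frac{\mu}{9}\approx-0.19679,\qquad \mu=\int_{-\infty}^\infty x\,\F'(x)\,dx\approx-1.77109
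\end{equation}
(see \cite{TW99} for the value of $\mu$). This confirms the number given in the introduction of Ref.~\cite{PS14}. The value $-0.393575$, which appears later in that paper and in Ref.~\cite{PS15}, is too large by a factor of two.

The derivation in Ref.~\cite{PS14} is formal: it rests on a scaling ansatz for orthogonal polynomials on a half-line and, for (\ref{largegap}), on an unproved boundary condition. Several parts of it have rigorous counterparts, obtained by Riemann--Hilbert methods. The edge limit of the kernel of these polynomials is found in Refs.~\cite{CK08,RZ08}, and its expression (\ref{gram}) through $f$ is in Ref.~\cite{CGRT23}. The closest work is that of Liu \cite{Liu26}. For the limiting gap he proves the leading terms of (\ref{small}) and (\ref{largegap}) in integrated form, that is, for the tail probabilities. He also treats the $k$th gap, general potentials and gaps growing with $N$, which we do not. We know of no earlier proof of all of (I)--(IV).

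Our proof works with the Airy kernel directly. The formula for $D$ comes from a condensed form of the commutator argument of Tracy and Widom \cite{TW94,TW99}, which was adapted to deformed Airy kernels in Ref.~\cite{ACQ11}. Liu also notes that (\ref{gram}) follows from Ref.~\cite{TW94}. The other savings are as follows.
\begin{itemize}
\item One finite $N$ inequality, Eq.~(\ref{key}), justifies the integration over the position of the largest eigenvalue, both in the bulk and at the edge.
\item The expansion at small $r$ comes from two integration by parts identities and a parity argument.
\item The tail of the gap, with its correction term, comes from the Liouville--Green approximation applied to (\ref{schrod}). This replaces the nonlinear steepest descent analysis.
\end{itemize}
The Lax system (\ref{lax}) is a by-product, and is not needed for (I), (II) or (IV).

Section 2 deals with finite $N$. In Section 3 we take the large $N$ limit and study the DOS. Section 4 is devoted to the tail of the gap, and Section 5 concludes. The letters $C,c$ denote positive constants independent of $N$.

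\section{An exact formula and an inequality for finite $N$}

\subsection{Expansion in determinants}

Let $\psi_j$ be the orthonormal Hermite functions. We use the edge variable $\lambda=\sqrt{2N}+\sigma x$ throughout, and put
\[
e_j(x)=\sigma^{1/2}\psi_j(\lambda),\quad K_N(x,t)=\sum_{j=0}^{N-1}e_j(x)e_j(t),\quad k_N(x)=K_N(x,x),\quad n_N(x)=\int_x^\infty k_N .
\]
The unordered rescaled eigenvalues have density $\det[e_j(\xi_i)]^2/N!$ and correlation kernel $K_N$ \cite{For10}. The density for finding eigenvalues at $\xi_1=x$ and $\xi_2=t$, with all the others below $x$, is
\begin{equation}\label{defJ}
J_N(x,t)=\frac1{(N-2)!}\int_{(-\infty,x)^{N-2}}\det[e_j(\xi_i)]^2\,d\xi_3\cdots d\xi_N .
\end{equation}
If $t<x$ then $x$ is the largest eigenvalue, and if $t>x$ it is the second largest. Hence the function $D_N(r)=\int J_N(x,x-r)\,dx$ contains both observables:
\begin{equation}\label{DN}
D_N(r)=(N-1)\sigma\,\DOS(\sigma r,N),\qquad D_N(-r)=\sigma\,\GAP(\sigma r,N)\qquad(r>0).
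\end{equation}
For a kernel $G$, write $G[t_1,\dots,t_p]=\det[G(t_i,t_j)]$ and introduce the Fredholm minors
\begin{equation}\label{minor}
\J^G_y(t_1,\dots,t_p)=\sum_{\ell\ge0}\frac{(-1)^\ell}{\ell!}\int_{(y,\infty)^\ell}G[t_1,\dots,t_p,u_1,\dots,u_\ell]\,du .
\end{equation}
Writing each indicator ${\bf 1}_{\xi_i<x}$ in (\ref{defJ}) as $1-{\bf 1}_{\xi_i\ge x}$ and expanding gives $J_N(x,t)=\J_x^{K_N}(x,t)$.

\subsection{A useful inequality}

We claim that, for all real $x$ and $t$,
\begin{equation}\label{key}
0\le J_N(x,t)\le k_N(x)\,k_N(t)\,e^{2-n_N(x)} .
\end{equation}
The reason is the standard fact that fixing two points of a determinantal process changes its kernel by an operator of rank two \cite{ST03}. Here is a direct proof.

An orthogonal change of the basis $e_0,\dots,e_{N-1}$ affects neither $K_N$ nor (\ref{defJ}). We may therefore assume that $e_2,\dots,e_{N-1}$ vanish at $x$ and at $t$. The determinant in (\ref{defJ}) then factorizes, and the Andr\'eief identity gives
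\[
J_N(x,t)=\big(e_0(x)e_1(t)-e_1(x)e_0(t)\big)^2\,\det\Big[\int_{-\infty}^xe_ie_j\Big]_{i,j\ge2}.
\]
The first factor is at most $k_N(x)k_N(t)$, by the Cauchy--Schwarz inequality. By Hadamard's inequality, the second is at most $\prod_{j\ge2}\big(1-\int_x^\infty e_j^2\big)\le e^{2-n_N(x)}$. This proves (\ref{key}).

\section{Large $N$ asymptotics}

\subsection{Classical facts}

The Airy kernel is
\begin{equation}\label{airy}
K(s,t)=\frac{\Ai(s)\Ai'(t)-\Ai'(s)\Ai(t)}{s-t}=\int_0^\infty\Ai(s+v)\Ai(t+v)\,dv .
\end{equation}
We put $k(x)=K(x,x)$, $n(x)=\int_x^\infty k$ and $\J=\J^K$. Besides the usual asymptotics of $\Ai$, which give
\begin{equation}\label{kasym}
k(t)=\pi^{-1}\sqrt{\max(-t,0)}+O\big((1+|t|)^{-1}\big),
\end{equation}
we quote the following results.

(a) \emph{Hermite functions} \cite{Sze75,For10,DG07}. One has $\sup|\psi_j|\le Cj^{-1/12}$ for $j\ge1$. Locally uniformly in $|y|<\sqrt2$, $N^{-1/2}\sum_{j<N}\psi_j(\sqrt Ny)^2\to\pi^{-1}\sqrt{2-y^2}$. Finally $K_N\to K$ locally uniformly, and $k_N(u)\le Ce^{-cu}$ on every fixed half-line $[x,\infty)$.

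(b) \emph{The TW formula} \cite{TW94}. On $L^2(x,\infty)$ the operator $K$ is positive, of trace class and of norm less than one, and $\det(1-K)=\F(x)$.

(c) \emph{Left tails} \cite{HM80,BBD08}. As $s\to+\infty$, with $\tau=2^{1/24}e^{\zeta'(-1)}$,
\[
q(-s)=\sqrt{\frac s2}\Big(1-\frac1{8s^3}+O(s^{-6})\Big),\qquad
\F(-s)=\tau s^{-1/8}e^{-s^3/12}\Big(1+\frac3{64s^3}+O(s^{-6})\Big).
\]

We record three consequences. First, by Hadamard's inequality the series (\ref{minor}) for $\J$ converges locally uniformly, also for complex $t_i$, and can be differentiated termwise in $y$. For $p=0$ it equals $\F(y)$. Thus
\begin{equation}\label{dJ}
\partial_y\J_y(t_1,\dots,t_p)=\J_y(t_1,\dots,t_p,y),\qquad\text{and in particular}\quad \J_y(y)=\F'(y).
\end{equation}

Second, uniformly on the real line,
\begin{equation}\label{three}
|K_N(t,u)|\le\frac{CN^{1/3}}{|t-u|},\qquad |k_N'|\le C,\qquad k_N\le CN^{1/3}.
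\end{equation}
The first two bounds follow from (a), using the Christoffel--Darboux formula and the identity $k_N'=-\sigma^2\sqrt{2N}\,\psi_N\psi_{N-1}$. The third follows from Mehler's formula, which gives $\sum_jw^j\psi_j^2\le(\pi(1-w^2))^{-1/2}$, taken at $w=e^{-1/N}$.

Third, let $\Xi_N=k_N(1+\sqrt{n_N})e^{-n_N}$. By (a), $\Xi_N$ is bounded on compact sets uniformly in $N$, and $n_N\to n$. The substitution $z=n_N(x)$ gives
\[
\lim_{N\to\infty}\int_{|x|>X}\Xi_N\,dx=\Big(\int_0^{n(X)}+\int_{n(-X)}^\infty\Big)(1+\sqrt z)e^{-z}\,dz ,
\]
which tends to zero as $X\to\infty$. Therefore:
\begin{equation}\label{dom}
\text{if }\ |u_N|\le C\,\Xi_N\ \text{ and }\ u_N\to u\ \text{ pointwise, then }\ \int u_N\,dx\to\int u\,dx .
\end{equation}

\subsection{The bulk regime}

Let $r_N\to r\in(0,2\sqrt2)$, and put $\omega=\sigma\sqrt N=N^{1/3}/\sqrt2$ and $t=x-r_N\sqrt N/\sigma$. Denote the right-hand side of (\ref{bulk}) by $\rho$. For fixed $x$ and $u$ we have $k_N(t)/\omega\to\rho$ by (a). We also have $K_N(t,u)\to0$ by (\ref{three}), since $|t-u|$ is of order $N^{2/3}$. Hence
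\[
\omega^{-1}K_N[x,t,u_1,\dots,u_\ell]\to\rho\,K[x,u_1,\dots,u_\ell].
\]
By Hadamard's inequality the left-hand side lies between $0$ and $Ck_N(x)\prod_ik_N(u_i)$. By (a) we may thus pass to the limit in the series (\ref{minor}), and obtain
\[
\omega^{-1}J_N(x,t)\to\rho\,\J_x(x)=\rho\,\F'(x).
\]
Moreover $\omega^{-1}J_N(x,t)\le C\,\Xi_N(x)$, by (\ref{key}) and (\ref{three}). Now (\ref{dom}) gives $\omega^{-1}D_N(r_N\sqrt N/\sigma)\to\rho$. In view of (\ref{DN}), and since the sequence $r_N$ is arbitrary, this proves (I).

\subsection{The edge regime}

\subsubsection{The Airy resolvent and the Schr\"odinger equation}

We shift the interval $(x,\infty)$ to $(0,\infty)$. Let $\phi(s)=\Ai(x+s)$ and $\K(s,t)=K(x+s,x+t)$. The kernel $\K$ acts by integration over $(0,\infty)$, and $\langle\cdot,\cdot\rangle$ is the bilinear product on this interval. Define $Q$ and the resolvent kernel $L$ by
\begin{equation}\label{QL}
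(1-\K)Q=\phi,\qquad(1-\K)L(\cdot,t)=\K(\cdot,t).
\end{equation}
By (b) these equations have unique solutions on $(0,\infty)$, and they then define $Q(s)$ and $L(s,t)$ for all complex arguments. These functions are entire in $s,t$ and smooth in $x$. With their derivatives, they inherit from $\Ai$ a faster than exponential decay as $s$ or $x$ tends to $+\infty$. We show that
\begin{equation}\label{gram}
Q(-r)=f(r,x),\qquad L(-r_1,-r_2)=\int_x^\infty f(r_1,u)f(r_2,u)\,du .
\end{equation}

Let $s$ also denote multiplication by the variable. Airy's equation and the two forms of (\ref{airy}) give
\[
\phi''=(x+s)\phi,\qquad\K'=-\phi\otimes\phi,\qquad s\K-\K s=\phi\otimes\phi'-\phi'\otimes\phi .
\]
We differentiate the first equation of (\ref{QL}) twice in $x$ and, separately, multiply it by $x+s$:
\begin{align*}
(1-\K)Q''&=(x+s)\phi-2\langle\phi,Q'\rangle\phi-\langle\phi',Q\rangle\phi-\langle\phi,Q\rangle\phi',\\
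(1-\K)(x+s)Q&=(x+s)\phi+\langle\phi',Q\rangle\phi-\langle\phi,Q\rangle\phi' .
\end{align*}
The difference of the right-hand sides is $-2\langle\phi,Q\rangle'\phi$. By (b), $\langle\phi,Q\rangle=-{\rm tr}\,[(1-\K)^{-1}\K']=(\log\F)'=R$. Applying $(1-\K)^{-1}$, we get
\[
Q''=(x+s+2q^2)\,Q .
\]
As $x\to+\infty$, $Q(s)-\phi(s)=\langle\K(s,\cdot),Q\rangle=O(e^{-x^{3/2}})=o(\phi(s))$. So $Q(-r)$ solves (\ref{schrod}). This solution is unique, because the Wronskian of two such solutions is constant and tends to zero. Next, differentiating the second equation of (\ref{QL}) gives
\[
(1-\K)L'(\cdot,t)=-\big(\phi(t)+\langle\phi,L(\cdot,t)\rangle\big)\phi=-Q(t)\,\phi .
\]
Thus $L'(s,t)=-Q(s)Q(t)$, and integration in $x$ completes the proof of (\ref{gram}).

Since $q$ solves (\ref{schrod}) for $r=0$, we have $f(0,x)=q(x)$. Therefore
\begin{equation}\label{entries}
L(0,0)=R,\qquad L(-r,0)=h,\qquad L(-r,-r)=m:=\int_x^\infty f(r,u)^2\,du .
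\end{equation}
By (c), $V$ is bounded on $x\le0$. Gronwall's inequality then shows that $f$ and $f'$ grow at most exponentially as $x\to-\infty$, locally uniformly in complex $r$. As $\F$ decays like $e^{-|x|^3/12}$, the function $D$ is entire, and so are the similar integrals below. For the same reason, no boundary terms will arise when we integrate by parts.

\subsubsection{The limiting densities}

Fredholm's classical expression of the minors through the resolvent (the J\'anossy formula, see e.g.\ \cite{BS03}) reads
\begin{equation}\label{janossy}
\J_x(x+s_1,\dots,x+s_p)=\F(x)\det[L(s_i,s_j)]_{i,j=1}^p .
\end{equation}
It holds for $s_i>0$, and hence for all $s_i$, since both sides are entire. With (\ref{entries}) it gives $\J_x(x,x-r)=(Rm-h^2)\F$. Since $R\F=\F'$ and $m'=-f^2$, one integration by parts yields
\begin{equation}\label{DJ}
\int\J_x(x,x-r)\,dx=\int\big(m\F'-h^2\F\big)\,dx=D(r).
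\end{equation}

Now let $r_N\to r\in\mathbb R$. By (a), and with the same use of Hadamard's inequality as in the bulk, $J_N(x,x-r_N)\to\J_x(x,x-r)$. The bound $|k_N'|\le C$ gives
\[
k_N(x)^2=-2\int_x^\infty k_Nk_N'\le Cn_N(x),\qquad\text{and so}\qquad k_N(x-r_N)\le C\big(1+\sqrt{n_N(x)}\big).
\]
Thus $J_N(x,x-r_N)\le C\,\Xi_N(x)$ by (\ref{key}), and (\ref{dom}) shows that $D_N(r_N)\to D(r)$. With (\ref{DN}), this proves (II) for the DOS and for the gap at the same time.

\subsubsection{The Lax pair}

We need the two identities
\begin{equation}\label{two}
qf'-q'f=rh,\qquad \dot f=-f'-qh .
\end{equation}
In the first, both sides have $x$-derivative $-rqf$ and vanish at $+\infty$. For the second, apply $\partial_x-\partial_s$ to $Q=\phi+\K Q$. This operator annihilates $\phi$ and acts on $\K(s,u)$ as $\partial_u$. After an integration by parts in $u$,
\[
(1-\K)(\partial_x-\partial_s)Q=-q\,\K(\cdot,0).
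\]
So $(\partial_x-\partial_s)Q=-qL(\cdot,0)$, which is the second identity at $s=-r$.

In terms of $g=-rh/q$, Eqs.~(\ref{two}) say that $f'=\alpha f-g$ and $\dot f=-\alpha f+(1+q^2/r)g$. Differentiating the definition of $g$ gives $g'=rf-\alpha g$. Finally,
\[
\dot g=\alpha\dot f-\dot f'=-\alpha f'+f''-q^2f=\alpha g-(r+\alpha^2-x-q^2)f ,
\]
and $\alpha^2-x-q^2=R/q^2$ by (\ref{TW}). This proves (\ref{lax}).

\subsubsection{The DOS at large distance}

Let $r\ge1$ and $\kappa=\K(-r,\cdot)$. The first form of (\ref{airy}), with $|\Ai(t)|+|\Ai'(t)|\le C(1+|t|)^{1/4}$, gives
\begin{equation}\label{kappa}
\|\kappa\|^2+\kappa(0)^2\le Cr^{-3/2}(1+x^2)\min(1,e^{-x}).
\end{equation}
For fixed $x$ it follows that $f=\Ai(x-r)+\langle\kappa,Q\rangle=\Ai(x-r)+O(r^{-3/4})$. Since $\kappa'=-\Ai(x-r)\phi$, it also follows that $g=\alpha f-f'=-\Ai'(x-r)+O(r^{-1/4})$. The asymptotics of $\Ai$ and $\Ai'$ now give (\ref{osc}).

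To integrate over $x$, put $\Delta=m-k(x-r)=\langle\kappa,(1-\K)^{-1}\kappa\rangle\ge0$. If $\nu_1\ge\nu_2\ge\cdots$ are the eigenvalues of $\K$, then
\[
\F\,\|(1-\K)^{-1}\|=\prod_{j\ge2}(1-\nu_j)\le e^{1-n(x)},\qquad\text{so that}\qquad \F\Delta\le e^{1-n(x)}\|\kappa\|^2 .
\]
Next, $h=\kappa(0)+\langle\kappa,(1-\K)^{-1}\K(\cdot,0)\rangle$, and the Cauchy--Schwarz inequality gives $h^2\le2\kappa(0)^2+2R\Delta$. As $x\to-\infty$, $n(x)$ grows like $|x|^{3/2}$ and $R=O(x^2)$. Hence (\ref{DJ}) and (\ref{kappa}) yield
\[
D(r)=\int k(x-r)\,\F'(x)\,dx+O(r^{-3/2}).
\]
Finally $|k(x-r)-\sqrt r/\pi|\le C(1+|x|)r^{-1/2}$ by (\ref{kasym}), and (\ref{largeDOS}) follows.

\subsubsection{Expansion at small distance}

Write $f=\sum f_jr^j$, $h=\sum h_jr^j$ and $D=\sum a_jr^j$. From (\ref{two}) and $h_j=\int_x^\infty qf_j$ we find
\[
f_0=q,\qquad h_0=R,\qquad f_1\F=-(q\F)',\qquad h_1\F=\tfrac12(q^2-R^2)\F=-\tfrac12\F'' .
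\]
Using $h'=-qf$ and integrating by parts, we obtain for every $r$
\begin{align*}
\int(f_0f-h_0h)\F\,dx&=-\int(h\F)'\,dx=0,\\
2\int(f_1f-h_1h)\F\,dx&=\int\big(2qf'\F+qf\F'\big)\,dx=\int(qf'-q'f)\F\,dx=r\int h\F\,dx .
\end{align*}
In terms of $B_{ij}=\int(f_if_j-h_ih_j)\F\,dx$, this means that $B_{0j}=0$ and $2B_{1j}=\int h_{j-1}\F\,dx$. Since $a_\ell=\sum_{i+j=\ell}B_{ij}$, we read off $a_0=a_1=0$ and
\[
a_2=\tfrac12\int\F'\,dx=\tfrac12,\qquad a_3=-\tfrac12\int\F''\,dx=0,\qquad a_4=\int(h_2+f_2^2-h_2^2)\F\,dx .
\]
By (\ref{two}) again, $2f_2=-f_1'-qh_1=xq+\frac12q^3+q'R+\frac12qR^2$. With $H=2h_2$ we recover the expression of Ref.~\cite{PS14}:
\begin{equation}\label{a4}
a_4=\frac12\int\Big[H+\frac12\Big(\frac{H'^2}{q^2}-H^2\Big)\Big]\F\,dx,\qquad
H=-\frac{q^2R}2+\frac{R^3}6+\int_x^\infty(q^4+uq^2)\,du .
\end{equation}

It remains to show that $a_5=0$. The DOS and the gap density differ only through configurations with at least three eigenvalues in an interval of length $r$, and these are very rare. To make this precise, shift $x$ in (\ref{DJ}) to get $D(-r)=\int\J_{x-r}(x,x-r)\,dx$. Then (\ref{dJ}) and (\ref{janossy}) give
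\[
D(r)-D(-r)=\int dx\int_{x-r}^x\J_y(x,x-r,y)\,dy=\int_0^rW(s,s-r,0)\,ds,
\]
where $W(s_1,s_2,s_3)=\int\F\det[L(s_i,s_j)]\,dx$. The function $W$ is entire. When $s_i=s_j$, two rows and two columns of the matrix coincide, so $W$ is divisible by $\prod_{i<j}(s_i-s_j)^2$. Hence $D(r)-D(-r)=O(r^7)$. This gives $a_5=0$ and proves (\ref{small}).

\section{Application to the tail of the first gap}

\subsection{Liouville--Green approximation}

In this section $r\to+\infty$, and $f,g,h$ are evaluated at $(-r,x)$. Thus $f''=Pf$ with $P=r+V>0$. By (c), $V(-s)=-1/(4s^2)+O(s^{-5})$. Integrating $q''=Vq$ gives $q'(-s)=-(8s)^{-1/2}+O(s^{-7/2})$. Substituting this in $V'=1+4qq'$, in $V''=4q'^2+4q^2V$ and in (\ref{TW}), we find
\begin{equation}\label{Vleft}
V'(-s)=O(s^{-3}),\qquad V''(-s)=O(s^{-4}),\qquad R(-s)=\frac{s^2}4+\frac1{8s}+O(s^{-4}).
\end{equation}

We use the following theorem \cite[Ch.~6, Thm.~2.1]{Olv74}. Let $P>0$ be of class $C^2$, let $S'=\sqrt P$, and suppose that ${\cal V}=\int|P^{-1/4}(P^{-1/4})''|\,dx$ is finite. Then $y''=Py$ has a solution $y=P^{-1/4}e^{-S}(1+\epsilon)$ such that $\epsilon(+\infty)=0$ and such that $|\epsilon|$ and $|\epsilon'|/(2\sqrt P)$ are at most $e^{{\cal V}/2}-1$.

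In our case the integrand is $|\frac5{16}V'^2P^{-5/2}-\frac14V''P^{-3/2}|$. For $x\ge0$, $V'$ is bounded, $V''$ is integrable and $P\ge r+x$. For $x\le0$ we have (\ref{Vleft}). Hence ${\cal V}=O(r^{-3/2})$. We choose
\[
S(x)=\frac23r^{3/2}+\int_0^x\sqrt{P(u)}\,du-\int_0^\infty\big(\sqrt{P(u)}-\sqrt{r+u}\big)\,du ,
\]
so that $S(x)-\frac23(r+x)^{3/2}\to0$ as $x\to+\infty$. Then $y/(2\sqrt\pi)\sim\Ai(x+r)$, and therefore, uniformly in $x\in\mathbb R$,
\begin{equation}\label{LG}
f=\frac{P^{-1/4}e^{-S}}{2\sqrt\pi}\big(1+O(r^{-3/2})\big),\qquad f'=-\sqrt P\,f\,\big(1+O(r^{-3/2})\big).
\end{equation}
For fixed $x$ this proves (\ref{dec}), since $g=\alpha f-f'$. The proof of (III) is now complete.

We expand the square roots in $S$ to first order. The remainders are $O(r^{-3/2})$, because $\int_{-\infty}^0V^2$ and $\int_0^\infty(1+u)q^2$ are finite. Since $\int_{-s}^0V=2R(-s)-2R(0)-s^2/2$, we get, uniformly in $s\ge0$,
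\begin{equation}\label{Sleft}
S(-s)=\frac23r^{3/2}-s\sqrt r-\frac{R(-s)-s^2/4}{\sqrt r}+O(r^{-3/2}).
\end{equation}
Finally, the first identity in (\ref{two}) gives
\begin{equation}\label{hf}
\frac hf=\frac{q'+q\sqrt P\,(1+O(r^{-3/2}))}{r}.
\end{equation}

\subsection{Behavior at large argument}

We insert (\ref{LG})--(\ref{hf}) in (\ref{defD}) and write $D(-r)=(4\pi\sqrt r)^{-1}e^{-\frac43r^{3/2}}I$. The half-line $x\ge0$ contributes $O(1)$ to $I$, because $h/f$ is bounded there and $S(x)\ge S(0)+x\sqrt r$. For $x=-s\le0$ the integrand of $I$ is $O\big((1+s)e^{2s\sqrt r-s^3/12}\big)$. Set
\[
s=s_0v,\qquad s_0=2\sqrt2\,r^{1/4},\qquad\Lambda=s_0^3=16\sqrt2\,r^{3/4}.
\]
The exponent becomes $\Lambda(v/4-v^3/12)$, which is maximal at $v=1$. Up to an exponentially small relative error we may thus restrict the integral to $\frac12\le v\le2$. On this range $P/r=1+O(r^{-3/2})$ and $h^2/f^2=s/(2r)+O(r^{-3/2})$. By (c), (\ref{Vleft}) and (\ref{Sleft}), the integrand equals
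\[
\tau s^{-1/8}e^{2s\sqrt r-s^3/12}\Big(1+\frac3{64s^3}+\frac1{4s\sqrt r}-\frac s{2r}+O(r^{-3/2})\Big).
\]
Therefore
\[
I=\tau s_0^{7/8}\int_{1/2}^2v^{-1/8}e^{\Lambda(v/4-v^3/12)}\Big(1+\frac1\Lambda\Big[\frac3{64v^3}+\frac2v-32v\Big]+O(\Lambda^{-2})\Big)\,dv .
\]
We apply Laplace's method. With $v=1+w$ the exponent is $\Lambda(\frac16-\frac{w^2}4-\frac{w^3}{12})$, so the Gaussian weight has variance $2/\Lambda$. The factor $v^{-1/8}e^{-\Lambda w^3/12}$ contributes the correction
\[
\Big\langle\frac{9w^2}{128}+\frac{\Lambda w^4}{96}+\frac{\Lambda^2w^6}{288}\Big\rangle=\frac1\Lambda\Big(\frac9{64}+\frac18+\frac5{12}\Big)=\frac{131}{192\Lambda}.
\]
Adding the square bracket at $v=1$ gives $\frac{131}{192}+\frac3{64}+2-32=-\frac{1405}{48}$. Hence
\[
I=2\sqrt\pi\,\tau\,s_0^{-5/8}e^{\Lambda/6}\Big(1-\frac{1405}{48\Lambda}+O(\Lambda^{-2})\Big).
\]
Substituting the values of $\tau$, $s_0$ and $\Lambda$ gives (\ref{largegap}), and completes the proof of (IV).

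\section{Conclusion and perspectives}

For GUE, the near-extreme DOS and the first gap are integrals of the same Fredholm minor. The inequality (\ref{key}) allows one to take its large $N$ limit under the integral, and the limit is governed by the scalar equation (\ref{schrod}). The proof of (\ref{key}) uses only the determinantal structure, so it applies to other unitary ensembles, including those with a hard edge. It does not apply to general $\beta$, for which Ref.~\cite{PS15} gives heuristic predictions. We have also not attempted to transform (\ref{defD}) directly into the formula of Ref.~\cite{WBF13}.

\appendix
\section{The coefficient $a_4$ in closed form}

This appendix proves (\ref{a4mu}), which is not needed for (I)--(IV). We use a third order equation for $m$. It extends the known equation $k'''-4xk'+2k=0$ for the Airy density (see e.g.\ \cite{FRS25}), and its form is suggested by the null vector equations of conformal field theory \cite{BPZ84}.

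Put $t=x-r$, $\beta=1+q^2/r$, $\gamma=r+R/q^2$ and $U=\alpha^2-\beta\gamma=t-R/r$. The $x$-equation in (\ref{lax}) gives $(\dot fg-f\dot g)'=-f^2$. Hence $m=\dot fg-f\dot g=\gamma f^2-2\alpha fg+\beta g^2$. The $r$-equation gives
\[
\ddot f=Uf+\dot\beta g,\qquad\ddot g=Ug-f,\qquad\dot f^2=Uf^2+\beta m,\qquad\dot g^2=Ug^2+\gamma m .
\]
So $\dot m=f^2+\dot\beta g^2=f^2-h^2$. Two more derivatives give
\[
\dddot m=4U\dot m+2(\beta+\dot\beta\gamma)m+2\ddot\beta\,\partial_rg^2+\dddot\beta g^2
=4U\dot m+2\Big(1-\frac R{r^2}\Big)m+\frac4r\,\partial_rh^2+\frac{2h^2}{r^2}.
\]
In terms of $\Phi=m\F$ and $J=(Rm-h^2)\F=\Phi'+\dot\Phi$, this is the linear equation
\begin{equation}\label{pde}
\dddot\Phi+\frac4r\dot J+\frac2{r^2}J=4t\dot\Phi+2\Phi .
\end{equation}

Let $M_j(r)=\int t^j\Phi\,dx$. An integration by parts gives $\dot M_j=\int t^jJ\,dx$, which is $O(r^2)$ because $J=\J_x(x,x-r)$ vanishes to second order at $r=0$. Also $\dot M_0=D$, $M_0(0)=1$ and $M_1(0)=\mu$. Let ${\cal L}=\partial_r^2+4r^{-1}\partial_r+2r^{-2}$, so that ${\cal L}r^j=(j+1)(j+2)r^{j-2}$. Integrating (\ref{pde}) against $1$ and against $t$ gives
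\[
{\cal L}D=4\dot M_1+6M_0,\qquad{\cal L}\dot M_1=4\dot M_2+10M_1-3\dot D-\frac4rD .
\]
At $r=0$ the second equation shows that $\dot M_1=\frac56\mu r^2+O(r^3)$. The coefficient of $r^2$ in the first equation then gives $30a_4=\frac{10}3\mu$, that is, $a_4=\mu/9$.

\begin{thebibliography}{99}
\bibitem{SM07} S. Sabhapandit, S. N. Majumdar, {\it Density of near-extreme events}, Phys. Rev. Lett. {\bf 98}, 140201 (2007).
\bibitem{TW94} C. A. Tracy, H. Widom, {\it Level-spacing distributions and the Airy kernel}, Commun. Math. Phys. {\bf 159}, 151 (1994).
\bibitem{WBF13} N. S. Witte, F. Bornemann, P. J. Forrester, {\it Joint distribution of the first and second eigenvalues at the soft edge of unitary ensembles}, Nonlinearity {\bf 26}, 1799 (2013).
\bibitem{Nis21} S. M. Nishigaki, {\it Tracy--Widom method for J\'anossy density and joint distribution of extremal eigenvalues of random matrices}, arXiv:2109.00790.
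\bibitem{PS14} A. Perret, G. Schehr, {\it Near-extreme eigenvalues and the first gap of Hermitian random matrices}, J. Stat. Phys. {\bf 156}, 843 (2014); arXiv:1312.2966.
\bibitem{TW99} C. A. Tracy, H. Widom, {\it Airy kernel and Painlev\'e II}, arXiv:solv-int/9901004.
\bibitem{PS15} A. Perret, G. Schehr, {\it The density of eigenvalues seen from the soft edge of random matrices in the Gaussian $\beta$-ensembles}, arXiv:1506.00245.
\bibitem{CK08} T. Claeys, A. B. J. Kuijlaars, {\it Universality in unitary random matrix ensembles when the soft edge meets the hard edge}, Contemp. Math. {\bf 458}, 265 (2008).
\bibitem{RZ08} B. Rider, X. Zhou, {\it Janossy densities for unitary ensembles at the spectral edge}, arXiv:0706.0921.
\bibitem{CGRT23} T. Claeys, G. Glesner, G. Ruzza, S. Tarricone, {\it J\'anossy densities and Darboux transformations for the Stark and cylindrical KdV equations}, arXiv:2303.09848.
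\bibitem{Liu26} J. Liu, {\it Tail asymptotics for gaps in unitary ensembles and the Airy point process}, arXiv:2611.13666.
\bibitem{ACQ11} G. Amir, I. Corwin, J. Quastel, {\it Probability distribution of the free energy of the continuum directed random polymer in $1+1$ dimensions}, Comm. Pure Appl. Math. {\bf 64}, 466 (2011).
\bibitem{For10} P. J. Forrester, {\it Log-Gases and Random Matrices}, Princeton University Press (2010).
\bibitem{ST03} T. Shirai, Y. Takahashi, {\it Random point fields associated with certain Fredholm determinants I}, J. Funct. Anal. {\bf 205}, 414 (2003).
\bibitem{Sze75} G. Szeg\H{o}, {\it Orthogonal Polynomials}, 4th ed., AMS (1975), Sections 8.22 and 8.91.
\bibitem{DG07} P. Deift, D. Gioev, {\it Universality at the edge of the spectrum for unitary, orthogonal, and symplectic ensembles of random matrices}, Comm. Pure Appl. Math. {\bf 60}, 867 (2007).
\bibitem{HM80} S. P. Hastings, J. B. McLeod, {\it A boundary value problem associated with the second Painlev\'e transcendent and the Korteweg--de Vries equation}, Arch. Rational Mech. Anal. {\bf 73}, 31 (1980).
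\bibitem{BBD08} J. Baik, R. Buckingham, J. DiFranco, {\it Asymptotics of Tracy--Widom distributions and the total integral of a Painlev\'e II function}, Commun. Math. Phys. {\bf 280}, 463 (2008).
\bibitem{BS03} A. Borodin, A. Soshnikov, {\it Janossy densities. I. Determinantal ensembles}, J. Stat. Phys. {\bf 113}, 595 (2003).
\bibitem{Olv74} F. W. J. Olver, {\it Asymptotics and Special Functions}, Academic Press (1974).
\bibitem{FRS25} P. J. Forrester, A. A. Rahman, B.-J. Shen, {\it A note on optimal soft edge expansions for the Gaussian $\beta$ ensembles}, arXiv:2510.13092.
\bibitem{BPZ84} A. A. Belavin, A. M. Polyakov, A. B. Zamolodchikov, {\it Infinite conformal symmetry in two-dimensional quantum field theory}, Nucl. Phys. B {\bf 241}, 333 (1984).
\end{thebibliography}

\end{document}
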